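# The Cost of Turning Finite-State Transformer Classifiers into Autoregressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Every nonempty language that a unique-hard attention transformer recognizes can also be generated by one, symbol by symbol. We determine how much larger the generator must be. We count only the bits describing its encoder, and allow any output function for free. With rightmost attention the cost is exponential: a classifier of size polynomial in $n$ can accept exactly one binary string, to which every autoregressor with an encoder of size at most $2^n$ gives probability at most $2^{-2^n}$. With leftmost attention, depth $d\ge3$ and $k\ge2$ symbols, the worst-case cost of generating the whole language grows as $\binom{d+k}{k}^{\Theta(1)}$. This lower bound also applies to fixed-precision softmax classifiers. Both lower bounds need no complexity assumption, and hold against any fixed architecture whose states have bounded precision and are efficiently computable. Finally, past temporal logic has polynomial-size prefix formulas, counting shared subformulas once, if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.

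## 1 Introduction

A transformer can define a language in two ways. As a *classifier*, it reads a string and accepts or rejects it. As an *autoregressor*, it encodes each prefix as a state, which an output function turns into a prediction of the next symbol. Yang et al. (2025b) showed that for unique-hard attention transformers (UHATs), every nonempty language with a classifier also has an autoregressor. Their construction passes through linear temporal logic (LTL) and builds an exponentially large formula for the prefixes of the language. They proved that no such formula can be *found* in polynomial time unless $\mathsf{P}=\mathsf{PSPACE}$, and left open whether a short one always *exists*. This paper asks how large the autoregressor has to be.

There is a reason to expect a small one. Their framework permits any output function, and for LTL this removes the blow-up from the encoder: the truth values of the subformulas already determine which continuations are accepted. Since UHATs and LTL define equivalent state encoders, one might expect the same of UHATs.

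We show that for transformers the encoder itself must grow, and by how much (Table 1). With rightmost attention, a small classifier can single out one string that every autoregressor below exponential size almost never writes (Theorem 6). As distributions, the two are at total variation distance nearly 1.

Leftmost attention behaves differently. A small encoder always suffices to write *some* accepted string. Completing *every* valid prompt costs a power of $\binom{d+k}{k}$ in the worst case, for depth $d$ and $k$ symbols (Theorem 8 and Proposition 9). This is $d^{\Theta(k)}$ over a fixed alphabet and $2^{\Theta(d)}$ when $k=d$.

We also reduce the question about prefix formulas exactly to standard questions about circuits (Theorem 10). Short formulas do not always exist unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, and this assumption cannot be weakened.

| Classifier | Encoder size needed in the worst case | Encoder size that suffices |
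|---|---|---|
| rightmost UHAT, size $n$ | $2^{n^{\Omega(1)}}$, already for two symbols (Thm. 6) | $2^{n^{O(1)}}$ (Prop. 7) |
| leftmost UHAT, depth $d$, $k$ symbols | $\binom{d+k}{k}^{\Omega(1)}$ (Thm. 8) | $\binom{d+k}{k}^{O(1)}$ (Prop. 9) |
| fixed-precision softmax, depth $d$, $k$ symbols | $\binom{d+k}{k}^{\Omega(1)}$ (Thm. 8) | not treated here |

*Table 1: The cost of autoregression. The lower bounds hold against any fixed admissible architecture (Definition 2), with any output function. In the last two rows, $d\ge3$, $k\ge2$, the binomial coefficient is large, and the hard classifiers have size polynomial in $d+k$.*

Section 2 fixes notation. Section 3 defines transformers, and Section 4 defines the other formalisms we use. Section 5 gives the results, with the longer proofs in the appendices.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $B(d,k)=\binom{d+k}{k}$. For a string $w$, we write $w_{<i}=w_1\cdots w_{i-1}$. The symbols BOS and EOS lie outside the alphabet $\Sigma$.

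The **residual** of a language $L$ at $u$ is $\{v\mid uv\in L\}$. We call $u$ **viable** if this set is nonempty. The class $\mathsf{P/poly}$ consists of the languages with polynomial-size Boolean circuits.

## 3 Transformer Language Models

### 3.1 Transformers

A transformer places BOS at position 0, embeds each symbol as a vector, and applies a sequence of layers. A layer has any number of attention heads, with affine query, key and value maps and dot-product scores. Position $i$ attends only to positions $j<i$, and position 0 receives the zero vector. A ReLU network of any depth then acts on each position's vector together with the outputs of the heads. Parameters are rational, and there are no positional encodings or layer normalization.

The **depth** is the number of layers. The **size** is the length of a binary description listing all parameters.

In a **leftmost** or **rightmost UHAT**, a head returns the value at the leftmost or rightmost position of maximum score. In a **fixed-precision softmax transformer (SMAT)** of precision $p$, heads use softmax, and every operation is rounded to the nearest multiple of $2^{-p}$ in $[-2^p,2^p]$. Exponentials are computed with error at most $2^{-p-2}$ before rounding, and division by zero gives zero. The description includes $p$ in unary.

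### 3.2 Classifiers and Autoregressors

A **state encoder** $E$ maps each prefix $u$ to a state $E(u)$. For a transformer, this is the final vector at the last position.

A **classifier** accepts $w$ if an output function maps $E(w)$ to true. In the classifiers we construct, this function just reads one bit of the state.

An **autoregressor** pairs $E$ with an arbitrary function $r$ from states to probability distributions on $\Sigma\cup\{\mathrm{EOS}\}$. It completes $u$ by $v$ with probability
$$\Pr(v\mid u)=\Big(\prod_{i=1}^{|v|}r(E(uv_{<i}))(v_i)\Big)\,r(E(uv))(\mathrm{EOS}),$$
and $\Pr(w)$ is the case of an empty prefix. Following Yang et al. (2025b), we require $\sum_v\Pr(v\mid u)=1$ for all $u$, although our lower bounds do not use this. Temperature, top-$k$ sampling and greedy decoding can all be absorbed into $r$.

A Boolean autoregressor instead outputs a set of allowed symbols, and must have a completion from every prefix. If it defines a finite language $L$, then choosing uniformly among the allowed symbols completes every viable prefix to a string of $L$ with probability 1. Our lower bounds therefore cover Boolean autoregressors too.

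**Lemma 1.** *Let $L$ be nonempty. If $E$ has finitely many states and $E(u)$ determines the residual of $L$ at $u$, then some autoregressor with encoder $E$ has support $L$.*

*Proof.* After a viable $u$, choose uniformly among the symbols $\sigma$ with $u\sigma$ viable, together with EOS if $u\in L$. After any other $u$, output EOS. The support is $L$. Generation is a finite Markov chain on residuals in which EOS is always reachable, so it ends with probability 1. ∎

## 4 Other Formalisms

### 4.1 Admissible Architectures

Our lower bounds use only three properties of the autoregressor's encoder. Symbols are natural numbers, and $\|u\|$ is the bit length of $u$.

**Definition 2.** An **architecture** assigns to each description $e\in\{0,1\}^*$ an encoder $E_e$ of size $|e|$, whose states are bit strings. It is **admissible** if:

- **(A1)** for some constant $a$, we always have $|E_e(u)|\le(|e|+2)^a$;
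- **(A2)** $E_e(u)$ is computable from $(e,u)$ in polynomial time;
- **(A3)** $E_e(u)$ is computable, with read-only access to $u$, in space polynomial in $|e|+\log\|u\|$.

**Proposition 3.** *UHATs, fixed-precision SMATs and fixed-precision recurrent ReLU networks together form an admissible architecture. This remains true if the SMATs keep the sums inside attention exact, as in Yang et al. (2025a).*

*Proof.* A tag in $e$ selects the kind of network, and malformed inputs yield the empty state. For fixed precision, (A1) is immediate. A UHAT computes its vectors by copying and by a chain of at most $|e|$ affine maps and ReLUs, so its numbers have polynomially many bits (see also Bergsträßer et al., 2025, Prop. 12). Direct evaluation gives (A2).

For (A3), a recurrent network reads $u$ once. A transformer scans the earlier positions, recomputes their vectors in the layer below recursively, and keeps running maxima or sums. The recursion has depth at most $|e|$, and each level uses space polynomial in $|e|+\log\|u\|$. ∎

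### 4.2 Clocks

The following automaton describes how much of its input a leftmost UHAT can see.

**Definition 4.** The **$d$-clock** over $[k]$ has states $\mathbf c\in\{0,\dots,d\}^k$ and starts at $\mathbf 0$. On a symbol $\sigma$ with $c_\sigma=d$, it stays put. Otherwise it **ticks**: it increases $c_\sigma$ by 1 and lowers every other coordinate to at most this new value. Given an input $w$, let $\mathbf c^d(i)$ be its state just before reading $w_i$.

**Lemma 5.** *Let $B=B(d,k)$.*

*(a) The $d$-clock never returns to a state it has left, and ticks at most $B-1$ times.*

*(b) For all $t\ge0$, $\mathbf c^t(i)=\min(\mathbf c^{t+1}(i),t)$ coordinatewise.*

*(c) We have $c^{t+1}_\sigma(i)=t+1$ iff some $j$ with $1\le j<i$ has $w_j=\sigma$ and $\mathbf c^t(j)=\mathbf c^t(i)$.*

*(d) Let $d\ge1$. Always feeding the $d$-clock the least $\sigma$ with $c_\sigma<d$ produces a string $\tau_1\cdots\tau_{B-1}$. For $i\le B$, the state $\mathbf c$ after $i-1$ of these symbols satisfies*
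$$i=B-\sum_{\sigma=1}^k\binom{d-c_\sigma+\sigma-1}{\sigma}.\tag{1}$$
*Increasing $k$ only extends $\tau$.*

*Proof.* See Appendix A. ∎

### 4.3 Linear Temporal Logic

Formulas of past LTL are built from the atoms $\sigma\in\Sigma$ and BOS using $\neg$, $\wedge$ and three temporal operators:

- $\mathbf Y\phi$ holds if there is a previous position and $\phi$ holds there.
- $\mathbf H\phi$ holds if $\phi$ holds now and at all earlier positions.
- $\phi\,\mathbf S\,\psi$ holds if $\psi$ holds at some position up to now, and $\phi$ has held ever since.

We abbreviate $\neg\mathbf H\neg\phi$ as $\mathbf P\phi$. A string satisfies $\phi$ if its last position does. The fragment $\mathsf{TL}[\mathcal O]$ uses only the operators in $\mathcal O$. The size $|\phi|$ is the number of distinct subformulas.

A **prefix formula** for $\phi$ defines the viable prefixes of the language of $\phi$. A fragment has **short prefix formulas** if each of its formulas $\phi$ has a prefix formula in that fragment of size polynomial in $|\phi|+|\Sigma|$.

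## 5 Size Results

Fix an admissible architecture for the autoregressors. The hard languages and the constants in our lower bounds depend on it.

### 5.1 Rightmost Attention

**Theorem 6.** *For every $n\ge1$ there is a string $z_n\in\{0,1\}^*$ such that:*

*(a) a rightmost UHAT classifier of size polynomial in $n$ recognizes $\{z_n\}$;*

*(b) every autoregressor whose encoder has size at most $2^n$ has $\Pr(z_n)\le2^{-2^n}$.*

*Proof.* See Appendix B. In outline, $z_n$ counts upward, stops at a particular value $t^*$, and only then proves that $t^*$ was the right place to stop. We choose $t^*$ so that every small encoder reaches it in a state it has often been in before, each time when the count had to go on. An output function that is likely to stop in this state would have stopped too soon. The classifier never needs to find $t^*$, because it can check the proof. ∎

Read as a real-weighted classifier with outputs 0 and 1, the transformer in (a) defines a probability distribution. Every autoregressor in (b) is at total variation distance at least $1-2^{-2^n}$ from it. One exponential is also enough.

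**Proposition 7.** *Every nonempty language recognized by a UHAT classifier of size $n$ is the support of an autoregressor whose encoder is a UHAT of size $2^{n^{O(1)}}$, with the same tie-breaking.*

*Proof.* As in Proposition 3, the classifier's vectors over all inputs and layers come from a set $Q$ of size $2^{n^{O(1)}}$. Run the classifier, retaining each position's vectors from all layers and a BOS flag. For every head and every $q\in Q$ that can enter its layer, add a head with the same keys and with the constant query computed from $q$. The added head copies the whole input vector at the position it selects.

After $u$, these copies and the last position's own vectors determine, for every head and possible query, the vector that wins among positions $0,\dots,|u|$. In a string $uv$, a position of $v$ selects either this winner or a position of $v$. By induction on layers, the vectors at the positions of $v$ are determined by $v$ and the state after $u$. So the state determines the residual, and Lemma 1 applies. ∎

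### 5.2 Leftmost and Softmax Attention

**Theorem 8.** *There is an $\varepsilon>0$ such that, whenever $d\ge3$, $k\ge2$ and $B=B(d,k)$ is sufficiently large, some nonempty finite language $L$ over $k$ symbols has these properties:*

*(a) $L$ is recognized by a classifier of depth $d$ and size polynomial in $d+k$, which can be a leftmost UHAT, a rightmost UHAT or a fixed-precision SMAT;*

*(b) every autoregressor whose encoder has size at most $B^\varepsilon$ has a viable prefix that it completes to a string of $L$ with probability at most $B^{-\varepsilon}$.*

*Proof.* See Appendix C. In outline, the clock gives distinct addresses to $B^{\Omega(1)}$ positions, which lets the classifier verify an $\mathsf{NP}$ computation of that length. A prompt consists of the description of an encoder and a point $x$ of a large grid. Its answer names which corner $x$ occupies in a box of points that this encoder cannot tell apart. An extremal argument finds many indistinguishable prompts, each with a single correct answer and no two with the same one. ∎

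For leftmost attention, the bound is tight up to a polynomial, and the prompt in (b) cannot be dropped.

**Proposition 9.** *Let $L$ be a nonempty language over $k$ symbols, recognized by a leftmost UHAT classifier of depth $d\ge1$ and any size.*

*(a) $L$ is the support of an autoregressor whose encoder is a leftmost UHAT of size $B(d,k)^{O(1)}$.*

*(b) Some string of $L$ has probability 1 under an autoregressor whose encoder is a leftmost UHAT of size polynomial in $d+k$.*

*Both encoders depend only on $d$ and $k$.*

*Proof.* See Appendix D. The classifier never attends to an input symbol at which the $d$-clock does not tick. The encoder in (a) records the symbols at the ticks, and the one in (b) records the clock. ∎

### 5.3 Prefix Formulas

Yang et al. (2025b) show that the set of subformulas of $\phi$ true at the end of a prefix is the state of a DFA $M_\phi$ recognizing the language of $\phi$. Its transitions are computable in polynomial time. By Lemma 1, the subformulas alone are an adequate encoder. The cost in LTL therefore arises only when the output function must be written as a formula too.

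**Theorem 10.**

*(a) Each of $\mathsf{TL}[\mathbf Y,\mathbf H]$ and past LTL has short prefix formulas iff $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.*

*(b) Each of $\mathsf{TL}[\mathbf Y]$ and $\mathsf{TL}[\mathbf H]$ has short prefix formulas iff $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

*The "only if" directions also hold when formulas are measured as trees.*

*Proof.* See Appendix E. A short prefix formula gives a small circuit for a complete problem. Conversely, a small circuit for reachability in $M_\phi$ can be applied to the subformulas of $\phi$. ∎

## 6 Related Work

Lin et al. (2021) showed that, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, some efficiently recognizable languages are not the support of any efficient autoregressive model. Their idea of placing a question before its certificate underlies all our lower bounds. Kim et al. (2025) and Arnon et al. (2026) give related limitations under complexity or cryptographic assumptions. These results require the whole next-symbol computation to be efficient. Theorems 6 and 8 need no such assumption and leave the output function unrestricted.

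Bergsträßer et al. (2025) proved that UHATs are exponentially more succinct than LTL and recurrent networks, and that their emptiness problem is $\mathsf{EXPSPACE}$-complete. Lemma 11 adapts their construction. Our lower bounds separate a transformer classifier from autoregressors of the *same* architecture. Chen et al. (2025) prove unconditional lower bounds for causal transformers of fixed depth, whereas we bound description length at any depth. Pasten et al. (2026) diagonalize against real-weighted transformers to obtain a computable function they cannot express. Choosing the least object that defeats all small devices is a standard technique (Kannan, 1982).

The quantity $B(d,k)-1$ is the bound of Masopust and Thomazo (2017) on the depth of automata for piecewise testable languages. Our clock is a capped form of the position attributes of Fleischer and Kufleitner (2018). Henry et al. (2026) use a binomial bound of the same kind for length generalization. The existence of a box in Lemma 14 is a version of a theorem of Erdős (1964). The encodings in Theorem 10 follow Sistla and Clarke (1985), and Bauer et al. (2013) show that deciding bad prefixes in LTL is $\mathsf{PSPACE}$-complete.

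## 7 Discussion

The conversion from classifiers to autoregressors cannot be made polynomial for transformers, even if we permit large error and any output function. Its cost also separates the two tie-breaking rules: over a fixed alphabet, the encoder grows polynomially with leftmost attention and exponentially with rightmost attention.

The results have limits. The hard languages come from diagonalization, and the string in Theorem 6 is at least doubly exponentially long. That theorem needs bounded precision, since an encoder that stores its position lets an arbitrary output function print any string. The prompts in Theorem 8, by contrast, have length polynomial in the bound on the encoder. Our upper bounds do not charge for the output function, and they match the lower bounds only up to the constants in Table 1. Finding those constants, and the exact cost for fixed-precision softmax attention, remains open.

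## A Proof of Lemma 5

**(a)** Let $n_v$ count the coordinates equal to $v$. A tick with $c_\sigma=v$ decreases $n_v$ and leaves $n_0,\dots,n_{v-1}$ unchanged. So $(n_0,\dots,n_d)$ decreases lexicographically at each tick. It has $B$ possible values.

**(b)** Use induction on $i$. Suppose the $(t+1)$-clock reads $\sigma$ in state $\mathbf c$. If $c_\sigma<t$, both clocks tick and cap all coordinates at $c_\sigma+1\le t$, after which their states are equal. If $c_\sigma\ge t$, the $t$-clock stays put. The other clock at most raises $c_\sigma$ from $t$ to $t+1$, which the minimum hides.

**(c)** Just after reading $\sigma$, coordinate $\sigma$ of the $(t+1)$-clock equals $t+1$ iff the $t$-clock did not tick, by (b). No other symbol raises this coordinate. Once it equals $t+1$, it is lowered exactly when the $t$-clock ticks. Thus $c^{t+1}_\sigma(i)=t+1$ iff some $j<i$ has $w_j=\sigma$ and the $t$-clock does not tick at any of $j,\dots,i-1$. By (a), the latter condition is equivalent to $\mathbf c^t(j)=\mathbf c^t(i)$.

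**(d)** The state stays nonincreasing in its coordinates, and each step has the form
$$(d,\dots,d,c_\sigma,c_{\sigma+1},\dots,c_k)\mapsto(c_\sigma+1,\dots,c_\sigma+1,c_{\sigma+1},\dots,c_k).$$
This is the successor map on the $B$ nonincreasing vectors, ordered by comparing last coordinates first. The vectors that exceed $\mathbf c$ at coordinate $\sigma$ and agree with it beyond $\sigma$ correspond to multisets of $\sigma$ elements from $d-c_\sigma$ values. Summing over $\sigma$ counts the vectors after $\mathbf c$, which gives (1). An added coordinate stays 0 until all the others equal $d$, so it does not affect the earlier symbols. ∎

## B Proof of Theorem 6

We use throughout that a ReLU network simulates a Boolean circuit with polynomial overhead, by $x\wedge y=\mathrm{ReLU}(x+y-1)$ and $\neg x=1-x$.

### B.1 Checking Computations

Fix a one-tape nondeterministic Turing machine $M$. Write its configurations as strings of length $2^m$, with an end marker on each side and the state just before the scanned symbol. Number the states and symbols by positive integers.

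A cell with address $x_1\cdots x_m$ containing symbol number $\gamma$ is encoded by the **block**
$$0x_1\,0x_2\cdots0x_m\,0^\gamma\,11.$$
A computation is encoded by listing the blocks of each configuration in order.

**Lemma 11.** *Suppose that a circuit of size polynomial in $m$ maps each address to the symbol there in the initial configuration, and that the head of $M$ always stays between the end markers. Then a rightmost UHAT of size polynomial in $m$ recognizes the encodings of the accepting computations.*

*Proof.* Call a $2\times3$ window *legal* if it occurs in some configuration written above a successor of it. We use the following fact from the proof of the Cook–Levin theorem (Sipser, 2013): if the upper of two rows is a configuration and all their windows are legal, then the lower row is a successor of it. In particular, no row can follow a halting configuration.

Blocks have length at most $K=2m+O(1)$. A rightmost head with constant scores reads the previous position. So after $3K+3$ layers, each position knows that many preceding symbols, including BOS if it is in range. Call a position an *end* if it finishes an occurrence of $11$. In a concatenation of blocks, the ends are exactly the last positions of the blocks. Each end makes three checks.

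1. It finishes a block that is immediately preceded by BOS or by $11$.
2. The address of this block is 0 if it follows BOS. Otherwise it is the previous address plus one, modulo $2^m$.
3. It looks for the most recent earlier end with the same address. If there is none, its symbol must match the initial configuration. If there is one and the address is at least 2, the three symbols finishing at each of the two ends must form a legal window.

For check 3, use the score $(m+1)\cdot\mathbb I\{j\text{ is an end}\}$ minus the Hamming distance between the addresses. This is a dot product of affine functions of the bits. The head copies the end flag, address and three symbols, and a circuit tests whether the match is exact.

Two further heads detect whether an earlier end failed a check and whether an earlier block contained the accepting state. The classifier accepts iff the last position is an end with address $2^m-1$, no check failed, and the accepting state occurred.

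Every encoding of an accepting computation passes. Conversely, applying check 1 backward from the last position parses an accepted string into blocks. Check 2 groups them into full rows, and check 3 makes the rows a computation from the initial configuration. ∎

### B.2 Choosing Where to Stop

Put
$$s=2^n,\qquad h=(s+2)^a,\qquad N=2s+h+3.$$
The parameter $m$ will be chosen below.

Let $M_0$ be a fixed machine that, on input $0^N\#1^n\#1^m$, uses the first $N$ cells as a binary counter. At each value $t=0,\dots,2^N-1$ it makes one nondeterministic choice. It either *stops*, by entering a designated state, or *goes on*, by incrementing the counter and rejecting on overflow. Fix the numbering of its states and symbols.

Compare the encoded computation that always goes on with the one that stops at $t$. Let $u_t$ be their longest common prefix. The first continues with a bit $b_t$, and the second with $1-b_t$. For $t'<t$, the string $u_{t'}b_{t'}$ is a prefix of $u_t$.

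Call $t$ **early** for a description $e$ if fewer than $2^s$ indices $t'<t$ satisfy
$$(E_e(u_{t'}),b_{t'})=(E_e(u_t),b_t).$$
For $|e|\le s$, this pair takes fewer than $2^{h+2}$ values by (A1). So fewer than $2^{s+h+2}$ indices are early for $e$. There are fewer than $2^{s+1}$ such descriptions, hence fewer than $2^N$ indices are early for any of them. Let $t^*$ be the least index that is early for none.

We can compute $t^*$ in space polynomial in $N+m$. Indeed, $u_t$ has length $2^{O(N+m)}$. Its length, any one of its bits, and $b_t$ can be found in this space by simulating $M_0$, which changes only its counter. By (A3), we can then compute $E_e(u_t)$, regenerating bits of $u_t$ on demand. It remains to loop over $t$, $e$ and $t'$ with counters.

Let $M$ run $M_0$ and, once that stops at $t$, deterministically compute $t^*$ and accept iff $t=t^*$. Give the additional states and symbols new numbers, so that the strings $u_t$ are unaffected. The machine $M$ is fixed, and its configurations fit in $(N+m)^C$ cells for a constant $C$. Since $N=2^{O(n)}$, we can choose $m=O(n)$ with $2^m\ge(N+m)^C$.

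The machine has exactly one accepting computation. Let $z_n$ be its encoding. The symbol at an address of the initial configuration is found by a few comparisons of $m$-bit numbers, so Lemma 11 proves (a).

For (b), let $(E_e,r)$ be an autoregressor with $|e|\le s$. Put $q=E_e(u_{t^*})$, $b=b_{t^*}$ and $\theta=r(q)(1-b)$. To write $z_n$, it must output $b$ in state $q$ at least $2^s$ times, because $t^*$ is not early. It must then output $1-b$ in that same state. Therefore
$$\Pr(z_n)\le(1-\theta)^{2^s}\theta\le2^{-s}.\qquad∎$$

## C Proof of Theorem 8

### C.1 Verifying Certificates

**Lemma 12.** *Suppose each position $i\ge1$ holds vectors $q(i),\kappa(i)\in\{0,1\}^\ell$, and position 0 is flagged. With either kind of hard attention, or with softmax of precision $O(\log(\ell+2))$, one head can test whether $\kappa(j)=q(i)$ for some $1\le j<i$. The test is correct at every input length.*

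*Proof.* Give position 0 the key $\mathbf 0$ and value 1. Give each $j\ge1$ the key $(2\kappa(j)-\mathbf 1,\,1)$ and value 0. Use the query $\lambda(2q(i)-\mathbf 1,\,1-\ell)$. Position 0 has score 0, and $j\ge1$ has score $\lambda(1-2D)$, where $D$ is the Hamming distance between $q(i)$ and $\kappa(j)$.

With $\lambda=1$, hard attention returns 0 if there is a match and 1 otherwise.

For softmax, take $\lambda=p+2$, with $p\ge2$ large enough to represent the dot products. Without a match, the exponentials of all scores but the first round to 0, so the output is 1. With a match, the denominator is at least 4, so the output lies in $[0,1/4]$. The map $x\mapsto\mathrm{ReLU}(2x-1)$ recovers the exact bit. ∎

By Lemma 5(b,c),
$$c^{t+1}_\sigma(i)=c^t_\sigma(i)+\mathbb I\{\exists j<i:\ (w_j,\mathbf c^t(j))=(\sigma,\mathbf c^t(i))\}.\tag{2}$$
So $d$ layers of $k$ heads compute $\mathbf c^d(i)$ at every position, in size polynomial in $d+k$.

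Now use the two-track alphabet $[k]\times\{0,1\}$, identifying $(\sigma,\beta)$ with the integer $2\sigma-1+\beta$. For a bit string $y$, write
$$\langle y\rangle=(\tau_1,y_1)(\tau_2,y_2)\cdots(\tau_{|y|},y_{|y|}),$$
where $\tau$ is the string of Lemma 5(d). This notation depends on $d$ but not on $k$.

**Lemma 13.** *For every $R\in\mathsf{NP}$ there is a constant $C$ with the following property. If $N\ge2$ and $N^C<B(d,k)$, there is a finite language $L$ over $[k]\times\{0,1\}$ such that:*

1. *every string of $L$ is $\langle y\rangle$ for some $y$ with $|y|\ge N$;*
2. *for $y\in\{0,1\}^N$, the prefix $\langle y\rangle$ is viable iff $y\in R$;*
3. *$L$ has a classifier of each of the three kinds, with depth $d+2$ and size polynomial in $d+k$.*

*Proof.* The standard tableau construction (Arora and Barak, 2009, Ch. 6) turns a verifier for $R$ into a circuit with $T\le N^C$ gates of fan-in at most two, in topological order. The first $N$ gates hold the input, the next ones hold the certificate, and the last is the output. The type and predecessors of a gate are computable from its index and $N$ in time polynomial in $\log N\le d+k$.

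Let $L$ consist of the strings $\langle y\rangle$ such that $y\in\{0,1\}^T$ lists the gate values of an accepting evaluation. Properties 1 and 2 hold by construction.

For property 3, the first $d$ layers compute the clock on the first track by (2). A circuit then evaluates the right side of (1), giving an address $\iota(i)$. Mark position $i$ as faulty if $\iota(i)>T$, or if its first-track symbol is not the least $\sigma$ with $c^d_\sigma(i)<d$. By induction and Lemma 5(d), if no position before $i$ is faulty, then the first track before $i$ follows $\tau$ and $\iota(i)=i$.

In layer $d+1$, position $i$ reads the value of each predecessor $g$ of gate $\iota(i)$. It does so by testing whether an earlier position has address $g$ and bit 1, using Lemma 12. Mark $i$ as faulty if its own bit violates the gate.

Layer $d+2$ tests whether an earlier position is faulty. Accept iff no position is faulty and the last one has address $T$ and bit 1. ∎

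### C.2 Corners of Boxes

Let $X=X_1\times\cdots\times X_m$, where each $X_t$ is a set of integers, and let $\chi$ be a coloring of $X$. A **box** is a product of two-element sets $P_t\subseteq X_t$ on which $\chi$ is constant. For $b\in\{0,1\}^m$, its **$b$-corner** takes the smaller element of $P_t$ when $b_t=0$ and the larger when $b_t=1$.

**Lemma 14.** *Suppose the colors are $g$-bit strings, and $X_t$ is the set of $\ell_t$-bit integers, where $\ell_t=3^{t-1}(g+1)$. Then there are points $x^b$, for $b\in\{0,1\}^m$, all of one color, such that $x^b$ lies in a box and is the $b$-corner of every box containing it.*

*Proof.* We first show by induction on $m$ that a box exists. The case $m=0$ is trivial. For each value of the last coordinate, choose a box in the first $m-1$ coordinates. This box and its color can be described in
$$2\sum_{t<m}\ell_t+g=\ell_m-1$$
bits. Two values of the last coordinate therefore give the same box and color, and together they form a box in $X$.

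Fix the color of some box, and let $U$ be the union of all boxes of that color. Choose $x^b\in U$ to maximize $\sum_t(2b_t-1)x_t$. Every box containing $x^b$ lies in $U$. Within that box, the $b$-corner is the unique maximizer of this sum, so it equals $x^b$. ∎

### C.3 The Hard Language

For $m\ge1$, put $s=2^m$, $h=(s+2)^a$ and $g=s(h+1)$, and take $X$ as in Lemma 14. Consider bit strings of the form $\delta\,\bar e\,x\,b$, where:

- $\delta$ has $s$ bits and gives a positive integer $d'$ in binary;
- $\bar e=e\,1\,0^{s-|e|}$ pads a description $e$ with $|e|\le s$;
- $x\in X$ is written in $\sum_t\ell_t$ bits;
- $b\in\{0,1\}^m$.

Their length $N_m$ is at least $s$, is polynomial in $s$, and strictly increases with $m$. It therefore determines $m$.

Given $\delta$ and $\bar e$, use the $d'$-clock to define $\langle\cdot\rangle$, and color $x$ by the list
$$\chi(x)=\big(E_e(\langle\delta\,\bar e\,x\,b'\rangle)\big)_{b'\in\{0,1\}^{<m}}.$$
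There are $s-1$ entries, and each can be padded injectively to $h+1$ bits. So a color fits in $g$ bits. Define
$$R=\{\delta\,\bar e\,x\,b\mid x\text{ is the }b\text{-corner of some box for }\chi\}.$$

This language is in $\mathsf{NP}$. A certificate is a box, which has $s$ points. We obtain $\tau_1\cdots\tau_{N_m}$ by running the $d'$-clock with $N_m$ coordinates, and then compute the colors in polynomial time by (A2). Let $C$ be the constant of Lemma 13, and choose $C'$ with $N_m^C\le s^{C'}$ for all $m$.

Given $d\ge3$ and $k\ge2$, set $d'=d-2$, $k'=\lfloor k/2\rfloor$ and $B'=B(d',k')$. Since $B(d,k)$ counts multisets of $d$ elements from $k+1$ types, splitting a multiset gives
$$B(d_1+d_2,k)\le B(d_1,k)\,B(d_2,k).$$
The same holds in the second argument by symmetry. Hence $B\le B(3d',3k')\le(B')^9$.

Let $s$ be the largest power of two with $s^{C'}<B'$, and put $\varepsilon=1/(10C')$. For large $B$, we have $s\ge B^\varepsilon$ and $d'<B'\le(2s)^{C'}<2^s$. Apply Lemma 13 with parameters $d'$, $k'$ and $N_m$ to obtain $L$. If $k$ is odd, mark every occurrence of the unused symbol as faulty. This proves (a).

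For (b), let $(E_e,r)$ be an autoregressor with $|e|\le s$, and let $\delta$ encode $d'$. Take the points $x^b$ from Lemma 14, and put $u_b=\langle\delta\,\bar e\,x^b\rangle$. Then
$$\delta\,\bar e\,x^b\,b'\in R\iff b'=b.$$
By Lemma 13, $u_b$ is viable, so $L$ is nonempty. Moreover, every string of $L$ extending $u_b$ begins with $\langle\delta\,\bar e\,x^b\,b\rangle$.

Let $\pi(b')$ be the probability that the next $m$ generated symbols extend $u_b$ to $\langle\delta\,\bar e\,x^b\,b'\rangle$. This depends on $x^b$ only through its color, so it is the same for every $b$. Since $\sum_{b'}\pi(b')\le1$, some $b$ has $\pi(b)\le1/s$. The autoregressor completes $u_b$ to a string of $L$ with probability at most $1/s\le B^{-\varepsilon}$. ∎

## D Proof of Proposition 9

**Lemma 15.** *In a leftmost UHAT, no head of layer $t$ selects a position $i\ge1$ at which the $t$-clock does not tick.*

*Proof.* Use induction on $t\ge1$. Suppose the $t$-clock does not tick at $i$. By Lemma 5(a,c), some $j<i$ has $w_j=w_i$, and the $(t-1)$-clock does not tick at any of $j,\dots,i-1$. By Lemma 5(b), neither does any smaller clock. So, by the induction hypothesis, no layer below $t$ selects any of these positions.

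Positions $i$ and $j$ have the same embedding. Suppose they have the same vector on entering a layer below $t$. Each head at $i$ selects a position before $j$, which is then also the leftmost maximizer for $j$. So they leave the layer with the same vector.

It follows that $i$ and $j$ have the same keys in layer $t$. Any position that can attend to $i$ can attend to $j$, and prefers it. ∎

By Lemmas 15 and 5(b), a depth-$d$ classifier never selects a position $i\ge1$ at which the $d$-clock does not tick. Deleting any set of such positions leaves the vectors at the other positions unchanged, by induction on layers. Let $\rho(u)$ be the subsequence of $u$ at which the $d$-clock ticks. For all $u$, $\sigma$ and $v$,
$$u\sigma v\in L\iff\rho(u)\sigma v\in L.\tag{3}$$

**(a)** By (3) and Lemma 1, it suffices to compute $(\rho(w_{<i}),w_i)$ at each position $i$, along with a BOS flag. Let $\rho_t(i)$ be the first $t$ symbols of $\rho(w_{<i})$, or all of it if it is shorter. We compute $\rho_{t+1}$ from $\rho_t$ in one layer.

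Call $j\ge1$ a *candidate* if $|\rho_t(j)|=t$ and the clock, run on $\rho_t(j)w_j$, ticks on the last symbol. A circuit of size polynomial in $B=B(d,k)$ decides this.

No position up to the $t$-th tick is a candidate. After that tick, and up to and including the next one, we have $\rho_t(j)=\rho(w_{<j})$, which drives the clock to the same state as $w_{<j}$. So the leftmost candidate is the $(t+1)$-th tick, and there is no candidate if that tick does not exist.

A head whose score is the candidate flag retrieves this flag and the symbol there. If the flag is set, we append the symbol to $\rho_t(i)$. By Lemma 5(a), $B-1$ layers suffice, and the total size is $B^{O(1)}$.

**(b)** Let the encoder compute $(\mathbf c^d(i),w_i)$ by (2), along with a BOS flag. Let $z$ be a shortest string of $L$. By the deletion property, the clock ticks at every position of $z$ except possibly the last. By Lemma 5(a), the prefixes of $z$ therefore have distinct states.

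In the state of a proper prefix of $z$, output the next symbol of $z$. In all other states, output EOS. This gives $z$ probability 1. A state and the next symbol determine the next state, so generation ends from every other prefix as well. ∎

## E Proof of Theorem 10

**Small circuits give short formulas.** Given $\phi$, $\Sigma$ and a state of $M_\phi$, deciding whether an accepting state is reachable is in nondeterministic polynomial space, and hence in $\mathsf{PSPACE}$.

For the fragments in (b), it suffices to consider continuations of length at most $|\phi|+1$, which gives a problem in $\mathsf{NP}$. In $\mathsf{TL}[\mathbf Y]$, only the last $|\phi|$ symbols matter. In $\mathsf{TL}[\mathbf H]$, a transition depends only on the symbol read and the current values of the $\mathbf H$-subformulas, and these values change only from true to false. In a shortest accepted continuation, every symbol but the last must change one of them.

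Under the stated inclusion, the problem has polynomial-size circuits. Fix the inputs describing $\phi$ and $\Sigma$, and replace each input bit of the state by the corresponding subformula of $\phi$. The result is a prefix formula of polynomial size in the same fragment.

**Short formulas give small circuits.** Formulas can be evaluated in polynomial time. It therefore suffices to give, for each language $K$ in the class and each length $N$, a formula $\phi_N$ and a polynomial-time map $x\mapsto u_x$ such that $u_x$ is viable iff $x\in K$. The formulas below have polynomial size even as trees.

For $K\in\mathsf{NP}$, the Cook–Levin theorem gives a Boolean formula $F(y_1,\dots,y_T)$ of polynomial size such that $x\in K$ iff $F$ has a satisfying assignment beginning with $x$. In $\mathsf{TL}[\mathbf Y]$, use the alphabet $\{0,1\}$, the prefix $u_x=x$, and
$$\phi_N=\mathbf Y^T\mathrm{BOS}\wedge F(\mathbf Y^{T-1}1,\dots,\mathbf Y^01).$$
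In $\mathsf{TL}[\mathbf H]$, use the alphabet $[T]\times\{0,1\}$, the prefix $u_x=(1,x_1)\cdots(N,x_N)$, and
$$\phi_N=F\big(\mathbf P(1,1),\dots,\mathbf P(T,1)\big)\wedge\bigwedge_{i=1}^T\neg\big(\mathbf P(i,0)\wedge\mathbf P(i,1)\big).$$
In both cases, an accepted extension of $u_x$ yields a satisfying assignment beginning with $x$, and conversely.

For $K\in\mathsf{PSPACE}$, take a deterministic machine whose configurations have polynomial length $S$. Put end markers on both sides, write the state in the scanned cell, and let halting configurations repeat. In the concatenation of successive configurations, the symbol at position $i+S$ is a fixed function $f$ of those at $i-1$, $i$ and $i+1$. Let $\mathrm{acc}$ be the disjunction of the symbols that carry the accepting state, and put
$$\phi_N=\mathbf P\,\mathrm{acc}\wedge\mathbf H\bigwedge_{\alpha,\beta,\gamma}\Big(\big(\mathbf Y^{S+1}\alpha\wedge\mathbf Y^S\beta\wedge\mathbf Y^{S-1}\gamma\big)\to f(\alpha,\beta,\gamma)\Big),$$
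where $\beta$ and $\gamma$ range over $\Sigma$, and $\alpha$ over $\Sigma\cup\{\mathrm{BOS}\}$.

Let $u_x$ be the initial configuration on input $x$. The second conjunct forces every extension of $u_x$ to follow the computation. The first can then be satisfied iff $x\in K$. This formula lies in $\mathsf{TL}[\mathbf Y,\mathbf H]$, so it covers both cases of (a). ∎
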